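\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amssymb,amsmath,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\WA}[1]{\mathcal{W}\big[#1\big]}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\prf}{\medskip\noindent\textit{Proof:} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Runs versus replicas in population annealing: exact threshold and bias exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Independent runs of population annealing can be merged using free-energy weights, in the hope that $M$ runs of $R$ replicas will replace one run of $MR$ replicas. We determine how many runs are needed when a single run is far from equilibrium. For arbitrary target distributions, we bound the weight of the dominant runs from above and below in terms of one simulated-heating trajectory. The bounds match under an explicit condition, which holds for mean-field ferromagnets at all temperatures. For Ising ferromagnets and spin glasses on graphs of bounded degree, in the temperature range where the local dynamics heals damage, we obtain the leading exponential order exactly. Weighted averaging has a sharp threshold $M_c(R)$, whose logarithm is a Legendre-type transform of the twice-summed energy autocorrelation function. Below it, none of the $MR$ replicas has a typical equilibrium history, so the free-energy estimate fails. Above it, the bias decays locally as $M^{-b}$, with an explicit exponent that rises continuously from $0$ to $1$. The $1/M$ law does not set in before $M\approx M_c^3$.
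\end{abstract}

\maketitle

\section{Introduction}

The size of a parallel simulation is limited by the available hardware, while the number of repetitions is limited only by time. It is therefore important to know at which rate one can be exchanged for the other. For statistical errors near equilibrium the answer is given by the central limit theorem. For systematic errors far from equilibrium it depends on rare events and is much less clear.

Population annealing (PA)~\cite{hukushima,machta} is a natural setting for this question. It is a sequential Monte Carlo method~\cite{ddj} in which $R$ replicas are cooled together, with resampling and a few Markov chain sweeps at each temperature. Machta~\cite{machta} observed that $M$ independent runs can be merged by weighting each with its estimate of the partition function. Wang \emph{et al.}~\cite{wang} argued that the bias is proportional to $1/R$ and expected weighted averaging to replace $R$ by $MR$. Ebert, Gessert and Weigel~\cite{ebert} tested this on two-dimensional Ising systems. They found a decay $M^{-b}$ with $b\approx1$ in well equilibrated simulations, but with $b$ as low as $1/3$ in poorly equilibrated ones. They also proved convergence as $M\to\infty$ in the absence of sweeps; with sweeps it follows from the unbiasedness of particle estimates~\cite{delmoral}. Neither argument says how large $M$ must be or what determines $b$.

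Sharp answers are known at two extremes. For $R=1$ the method is Jarzynski's estimator, and $\ln M$ must exceed the work dissipated in the reverse process~\cite{jarzynski}. Chatterjee and Diaconis~\cite{chatterjee} made this criterion rigorous for general importance sampling, and slow decay of the bias is familiar in that setting~\cite{gore,benarous}. When $R$ grows in proportion to the number of steps of a strongly mixing model with bounded reweighting factors, the weights are log-normal~\cite{berard}. Between these extremes there are variance formulas~\cite{cerou,alv} and sufficient conditions on the population size~\cite{marion,golowich,lefay}. These do not locate the threshold in $M$, because the variance is dominated by runs much rarer than those that carry the weight.

Here we compute the threshold and the exponent in the intermediate range, where resampling is strong but one run does not suffice. For Ising systems the result is
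\begin{equation}\label{eq:headline}
\ln M_c=\sum_{t=0}^{n-1}\ \sup_{\ell\ge1}\ \frac1\ell\Big[\frac{\delta^2}{2}\sum_{j\ge0}\min(j+1,2\ell)\,C_t(j)-\ln R\Big],
\end{equation}
where $n$ is the number of steps, $\delta$ the step in inverse temperature, and $C_t(j)$ the equilibrium energy autocovariance at the $t$th temperature. We use the standard description of the dominant runs by a pinned lineage~\cite{lyons,adh}, whose mean weight is known~\cite{alv}. The main new tool is a lower bound showing when this mean is also the typical value. It rests on the competition between a lineage and its own offspring, an effect that Derrida and Shi~\cite{derrida} used to obtain one-sided large-deviation bounds for branching Brownian motion with selection.

Section~\ref{sec:alg} defines the algorithm and Sec.~\ref{sec:models} the spin systems. The bounds for arbitrary target distributions are proved in Sec.~\ref{sec:general}. Section~\ref{sec:ising} states and proves the exact results for Ising systems, and Sec.~\ref{sec:concl} concludes. Supporting estimates are proved in the appendices.

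\section{Algorithm}\label{sec:alg}

\subsection{Runs and weights}

Let $\rho_0,\ldots,\rho_n$ be strictly positive distributions on a finite set $\Gamma$. Let $K_t$ be a Markov kernel that preserves $\rho_t$, and put $g_t=\rho_{t+1}/\rho_t$. We write $\rho(f)$ for the mean of $f$ under $\rho$. A run with $R\ge2$ replicas and multinomial resampling proceeds as follows.
\begin{enumerate}[(i)]
\item Generation $0$ consists of $R$ independent samples from $\rho_0$.
\item Given generation $t$, with states $\gamma_t^{(1)},\ldots,\gamma_t^{(R)}$, each of $R$ new replicas independently selects a parent with probability proportional to $g_t$ and is then moved by $K_{t+1}$.
\end{enumerate}
The \emph{weight} $W$ of the run is defined by
\begin{equation}
a_0=1,\qquad a_{t+1}=\frac{a_t}{R}\sum_{i=1}^R g_t(\gamma_t^{(i)}),\qquad W=a_n .
\end{equation}
In the canonical ensemble with final inverse temperature $\beta_f$, one has $W=\exp[-\beta_f(\widehat F-F)]$, where $\widehat F$ is the usual estimate of the free energy $F$. Let $\overline W$ be the mean weight of $M$ independent runs. The weighted estimators of Refs.~\cite{machta,ebert} satisfy
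\begin{equation}
\WA{\widehat{\mathcal O}}=\frac{\sum_m W^{(m)}\widehat{\mathcal O}^{(m)}}{\sum_m W^{(m)}},\qquad
\beta_f\big(\WA{\widehat F}-F\big)=-\ln\overline W ,
\end{equation}
where $\widehat{\mathcal O}^{(m)}$ is the final population average in run $m$. The dimensionless free-energy bias is $B(M)=-\E\ln\overline W$.

\subsection{Histories and pinned runs}

The \emph{history} of a final replica is the sequence $x=(x_0,\ldots,x_n)$ of states along its ancestral line. Plain simulated annealing is the Markov chain $X_0,\ldots,X_n$ with initial law $\rho_0$ and kernels $K_t$. We write $\E_\gamma$ for its expectation when started from $X_s=\gamma$, the step $s$ being clear from the context. Put
\begin{equation}
w_{s,t}=\sum_{k=s}^{t-1}\ln g_k(X_k),\qquad h_{s,t}(\gamma)=\E_\gamma\, e^{w_{s,t}} .
\end{equation}
Thus $h_{s,t}(\gamma)$ is the mean number of descendants at step $t$ of a replica in state $\gamma$ at step $s$, in an infinite population. It satisfies $\rho_s(h_{s,t})=1$. The law of \emph{equilibrium histories} is
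\begin{equation}
\pi(x)=\rho_0(x_0)\prod_{t=0}^{n-1}g_t(x_t)K_{t+1}(x_t,x_{t+1}).
\end{equation}
Its final marginal is $\rho_n$. For reversible kernels, $\pi(x)=\rho_n(x_n)\prod_{t=1}^nK_t(x_t,x_{t-1})$, so $\pi$ describes simulated heating from equilibrium at the final temperature.

In the run \emph{pinned} to $x$, one replica in generation $t$ is set equal to $x_t$, for every $t$. The other $R-1$ replicas are called \emph{free}. They are generated as before and may select the pinned replica as their parent. Write $\E^*_x$ for expectation in this run, and $\E^*$ and $\Prob^*$ when $x$ is also drawn from $\pi$. For any function $f$,
\begin{equation}\label{eq:spine}
\E\Big[\frac WR\sum_{i=1}^R f(\text{history of replica }i,\,W)\Big]=\sum_x\pi(x)\,\E^*_x f(x,W).
\end{equation}
This is the identity behind particle Gibbs sampling~\cite{adh}. To verify it, note that there are $R^{n+1}$ possible index sequences for the ancestral line, and that the parent selections along each have probability $\prod_t g_t(x_t)/(R^nW)$. In particular, $\E W=1$ and $\E[W\widehat{\mathcal O}]=\rho_n(\mathcal O)$.

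\subsection{Bias and the dominant runs}

The performance of weighted averaging is controlled by
\begin{equation}
e_M=\E^*\min(1,W/M).
\end{equation}
Let $W_{\min}$ be the smallest possible weight and let $|\mathcal O|\le1$. Appendix~\ref{app:bias} shows that, with absolute constants $c,C>0$,
\begin{gather}
c\,(e_M-2/M)\le B(M)\le C\,(1+|\ln W_{\min}|)\,(e_M+1/M),\label{eq:bias}\\
\E\big|\WA{\widehat{\mathcal O}}-\rho_n(\mathcal O)\big|+\E|\overline W-1|\le C\sqrt{e_M+1/M}.\label{eq:obs}
\end{gather}
Conversely, if $\Prob^*(W\le M/\eta)\le\eta$, then $\overline W\le\sqrt\eta$ with probability at least $1-2\sqrt\eta$. As in Ref.~\cite{chatterjee}, the number of runs needed is therefore the typical weight of a pinned run. The task is to compute that weight.

\section{Models and observables}\label{sec:models}

\subsection{Ising systems with local dynamics}

Consider $H=-\sum_{\langle i,j\rangle}J_{ij}s_is_j$ on a graph with $N$ sites and bounded degree $\Delta$. The couplings satisfy $|J_{ij}|\le1$ and are otherwise arbitrary. Let $\rho_\beta$ be the Boltzmann distribution and $K_\beta$ the equilibration routine. We assume the following, uniformly in $N$ and in $0\le\beta\le\beta_f$.
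\begin{enumerate}[(a)]
\item\label{a} \emph{Reversibility.} $K_\beta$ is reversible with respect to $\rho_\beta$ and has no negative eigenvalues.
\item\label{b} \emph{Locality.} One application of $K_\beta$ is driven by independent noise variables, one per site. The new spin at a site depends only on the spins and the noise within a bounded distance. For every initial state, replacing $\beta$ by $\beta'$ changes this spin with probability at most $C|\beta-\beta'|$.
\item\label{c} \emph{Healing of damage.} Two states that differ at one site, and are updated $j$ times by $K_\beta$ with the same noise, differ on average at no more than $Ce^{-cj}$ sites.
\end{enumerate}
An example is the checkerboard heat bath on a bipartite lattice. With the sublattice updates $P_e$ and $P_o$, take $K_\beta=(P_eP_oP_e)^\theta$ for a fixed number $\theta$ of sweeps. The updates are orthogonal projections, which gives \ref{a}, and \ref{b} is immediate. One neighbor changes a heat-bath probability by at most $\tanh\beta$, so \ref{c} holds for every disorder realization if $\Delta\tanh\beta_f<1$. For the hypercubic ferromagnet, \ref{c} follows from the exponential ergodicity of monotone dynamics, which holds throughout the paramagnetic phase~\cite{martinelli,vandenberg}. The proofs below use only \ref{a}--\ref{c}.

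We use the schedule $\beta_t=t\delta$ with $\delta=\beta_f/n$, and define
\begin{equation}
v=N\delta^2,\qquad V=nv=\beta_f^2N/n .
\end{equation}
These are the scales of the dissipation in one step and in the whole anneal. The limit considered is
\begin{equation}\label{eq:limit}
n\to\infty,\qquad v\to\infty,\qquad 2\le R\le e^{Cv}.
\end{equation}
The growth of $v$ may be arbitrarily slow. For instance, $v=\ln N$ covers all populations of polynomial size. Note that $n$ and $\ln N$ are both $o(V)$. Constants $c,C>0$ may change from line to line and never depend on $N$, $n$ or $M$.

\subsection{Energy autocorrelations}

Let $C_t(j)$ be the covariance of $H$ at lag $j$ in the stationary chain with kernel $K=K_{\beta_t}$. Define
\begin{equation}
\psi_t(\ell)=\frac{\delta^2}{2}\sum_{j\ge0}\min(j+1,2\ell)\,C_t(j),\qquad
u_\ell=-\delta\sum_{j=0}^{\ell-1}K^j\big[H-\rho_t(H)\big].
\end{equation}
The value $\psi_t(1)$ is the usual linear-response dissipation per step~\cite{sivak}. Since $\sum_j\min(j+1,2\ell)\lambda^j=(1-\lambda^{2\ell})/(1-\lambda)^2$, the stationary chain satisfies
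\begin{equation}\label{eq:psivar}
\psi_t(\ell)=\tfrac12\,\rho_t\big(u_\infty(1-K^{2\ell})u_\infty\big)=\tfrac12\,\E\var\big(u_\infty(X_\ell)\,\big|\,X_0\big).
\end{equation}

\section{Weighted averages for general target distributions}\label{sec:general}

\subsection{Key idea}

Suppose that the descendants of the pinned replica $x_s$ fill the population at step $t$. The weight should then have grown by a factor $h_{s,t}(x_s)/R$, and this may happen repeatedly. For $\T=\{t_1<\cdots<t_k\}\subseteq\{0,\ldots,n-1\}$ and $t_{k+1}=n$, we therefore put
\begin{equation}
A_\T(x)=\sum_{i=1}^k\ln h_{t_i,t_{i+1}}(x_{t_i}),\qquad
\Psi_R(x)=\max_\T\big[A_\T(x)-|\T|\ln R\big],
\end{equation}
with $A_\emptyset=0$.

The difficulty is that $h_{s,t}$ is a mean. It may be dominated by descendants too rare to occur among $R$ replicas. We show that this does not matter if the pinned lineage is at least as promising as those descendants. In that case, whenever they become too rare, the argument can be restarted from a later pinned replica.

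A \emph{rival} from step $j$ to step $t$ is an annealing path $Y$ started at $Y_j=x_j$, with its law reweighted by $e^{w_{j,t}}/h_{j,t}(x_j)$. We say that $x$ \emph{leads} on $[s,t]$ with margin $\kappa\ge0$ if, for every $s\le j<t$, this rival satisfies
\begin{equation}\label{eq:lead}
h_{k,t}(Y_k)\le e^\kappa\,h_{k,t}(x_k)\qquad\text{for all }j<k<t
\end{equation}
with probability at least $e^{-\kappa}$. We also allow $s=-1$, which stands for the initialization. A rival from step $-1$ is the chain started from $\rho_0$ and reweighted by $e^{w_{0,t}}$. Both $a_{-1}$ and $h_{-1,t}(x_{-1})/R$ are to be read as $1$.

\subsection{Upper and lower bounds}

\stmt{Theorem 1.} \emph{For any target distributions and kernels, any $R\ge2$ and any history $x$, the run pinned to $x$ has the following properties.}
\begin{enumerate}[(i)]
\item $\E^*_xW\le\sum_\T R^{-|\T|}e^{A_\T(x)}$.
\item \emph{Let $x$ lead on $[s,t]$ with margin $\kappa$, and let $\ell=t-s$ and $\zeta\ge1$. Conditionally on the generations before $s$, the inequality
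\begin{equation}\label{eq:takeover}
\frac{a_t}{a_s}\ge(4\zeta e^{2\kappa})^{-\ell}\,\frac{h_{s,t}(x_s)}{R}
\end{equation}
fails with probability at most $\ell^2e^{-\zeta/4}$.}
\item \emph{Let $x$ lead on all intervals with margin $\kappa$. For $0<\eta<1$, put $\zeta=4\ln[(n+1)^2/\eta]$. Then, with probability at least $1-2\eta$,}
\begin{equation}
-(n+1)(2\kappa+\ln4\zeta)\le\ln W-\Psi_R(x)\le n\ln2+\ln(1/\eta).
\end{equation}
\end{enumerate}
Part (i) is contained in the expansion of Andrieu, Lee and Vihola~\cite{alv}. We include its short proof.

\prf (i) Fix $t$ and let $Z_k=(a_k/R)\sum_ih_{k,t}(\gamma_k^{(i)})$, so that $Z_{t-1}=a_t$. Given the generations before $k$, the mean of $Z_k$ is $a_kh_{k,t}(x_k)/R+(1-1/R)Z_{k-1}$, where $Z_{-1}=1$. Hence
\[
\E^*_xa_t\le1+\sum_{0\le s<t}\frac{h_{s,t}(x_s)}{R}\,\E^*_xa_s ,
\]
and iteration gives the claim.

(ii) Put $\lambda=4\zeta e^{2\kappa}$ and $\sigma_k=a_kh_{k,t}(x_k)/R$. Note that $\sigma_k$ is determined by the generations before $k$. Fix $j$ with $s\le j<t$. For $j<k<t$, define $\bar h_k$ in the same way as $h_{k,t}$, but retain only paths that satisfy the inequality in Eq.~\eqref{eq:lead} at all steps $k,\ldots,t-1$. Let
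\[
S_j=e^{-\kappa}\sigma_j,\qquad S_k=\frac{a_k}{R}\sum_{i\ \mathrm{free}}\bar h_k(\gamma_k^{(i)})\quad(j<k<t).
\]
Then $S_{t-1}\le a_t$. Given the generations before $k$, the variable $S_k$ is a sum of independent terms in $[0,e^\kappa\sigma_k]$. Its conditional mean is
\[
\mu=\Big(1-\frac1R\Big)\frac{a_{k-1}}{R}\sum_{i=1}^R(g_{k-1}K_k\bar h_k)(\gamma_{k-1}^{(i)})\ge\frac{S_{k-1}}2 .
\]
For $k>j+1$ the inequality follows from $g_{k-1}K_k\bar h_k\ge\bar h_{k-1}$. For $k=j+1$ we keep only the pinned parent and use that $x$ leads. If $k=0$, the mean is $(1-1/R)\rho_0(\bar h_0)$ and the same inequality holds.

Let $\mathcal E_{jk}$ be the event that
\[
S_{k-1}\ge4^{-(k-1-j)}e^{-\kappa}\sigma_j,\qquad \sigma_k\le\lambda^{-(k-j)}\sigma_j,\qquad S_k<4^{-(k-j)}e^{-\kappa}\sigma_j .
\]
The first two conditions are decided before generation $k$ and imply $\mu/(e^\kappa\sigma_k)\ge2\zeta$. The third then implies $S_k<\mu/2$. By the Chernoff bound, $\mathcal E_{jk}$ has probability at most $e^{-2\zeta/8}$. There are fewer than $\ell^2$ pairs $(j,k)$.

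Suppose that none of these events occurs, and choose $j\in[s,t-1]$ to maximize $\lambda^j\sigma_j$. The second condition then holds for all $k>j$. Induction on $k$ gives
\[
a_t\ge S_{t-1}\ge4^{-(t-1-j)}e^{-\kappa}\sigma_j\ge\lambda^{-(t-j)}\sigma_j\ge\lambda^{-\ell}\sigma_s ,
\]
which is Eq.~\eqref{eq:takeover}.

(iii) The upper bound follows from (i) and Markov's inequality. For the lower bound, take a maximizing $\T$ and apply (ii) to $[-1,t_1]$ and to each $[t_i,t_{i+1}]$. The lengths of these intervals add up to $n+1$. \eop

The error terms contain neither $R$ nor any mixing time. Since each nonempty $\T$ pays at least $\ln R$, we have $\Psi_{MR}\le\max(0,\Psi_R-\ln M)$. For leading histories, one large run is thus at least as good as $M$ small ones, up to these error terms. If the optimal $\T$ has $k$ elements, a factor $M$ in the number of runs is locally worth only a factor $M^{1/k}$ in the population size.

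\subsection{Mean-field ferromagnets}

\stmt{Corollary.} \emph{Let $\Gamma$ be totally ordered and each $g_t$ nondecreasing. Suppose that all $2\times2$ minors of each matrix $K_t$ are non-negative. Then, with $\Prob^*$-probability at least $1-3\eta$,}
\begin{equation}
|\ln W-\Psi_R(x)|\le Cn^2\ln(2n/\eta),
\end{equation}
\emph{where $C$ is an absolute constant.}

\prf The kernels preserve monotonicity, so each $h_{k,t}$ is nondecreasing. The law of a rival satisfies the FKG lattice condition~\cite{fkg}, so monotone events of the same direction are positively correlated. Let $p_{jkt}$ be the probability that the rival from $j$ to $t$ has $Y_k\le x_k$. Then Eq.~\eqref{eq:lead} holds with probability at least $\prod_kp_{jkt}$.

Given $x_j$, the law of $(x_{j+1},\ldots,x_t)$ under $\pi$ is that of the rival, reweighted by the nondecreasing function $h_{t,n}(Y_t)$. By FKG, $x_k$ is stochastically larger than $Y_k$, and therefore $\pi(p_{jkt}\le y)\le y$. Take $y=\eta/(n+1)^3$. With probability at least $1-\eta$, the history then leads on all intervals with margin $n\ln(1/y)$, and Theorem~1(iii) applies. \eop

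Continuous-time birth-and-death chains have such kernels~\cite{karlin}. The corollary therefore applies to the Curie-Weiss model, ordered by the absolute magnetization, with Glauber dynamics run for any time at each step. It also applies to mean-field $p$-spin ferromagnets, which have first-order transitions. The schedule may cross the transition, and the error does not depend on the system size.

\subsection{Why a condition is needed}

Take two states, $n=2$ and no sweeps, with $\rho_0=\rho_2=(1-\epsilon,\epsilon)$, $\rho_1=(\epsilon',1-\epsilon')$ and $\epsilon'\ll\epsilon\ll1$. A run with $R\ll1/\epsilon$ typically never sees the second state and has $W=1$, although $\Psi_R\approx\ln[1/(\epsilon'R)]$ is large. A run with $1/\epsilon\ll R\ll1/\epsilon'$ loses the first state and has $W\approx\epsilon$. Without a lead, the upper bound can thus be far from sharp, and a larger population can be worse than a smaller one.

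\section{Exact results for Ising systems}\label{sec:ising}

\subsection{Threshold and decay of the bias}

For $0\le b\le1$ define
\begin{equation}\label{eq:theta}
\Theta(b)=\sum_{t=0}^{n-1}\sup_{\ell\ge1}\frac{(1+b)\psi_t(\ell)-\ln R}{\ell},\qquad \ln M_c=\Theta(0).
\end{equation}
Each supremum is non-negative, as $\ell\to\infty$ shows.

\stmt{Theorem 2.} \emph{Assume \ref{a}--\ref{c} and take the limit \eqref{eq:limit}. For every $\varepsilon>0$ there is $c>0$ such that the following statements eventually hold.}
\begin{enumerate}[(i)]
\item \emph{If $\ln M\ge\ln M_c+\varepsilon V$, then $B(M)\le e^{-cV}$. Moreover, $\E|\WA{\widehat{\mathcal O}}-\rho_n(\mathcal O)|\le e^{-cV}$ for all $|\mathcal O|\le1$.}
\item \emph{If $\ln M\le\ln M_c-\varepsilon V$, there is a set $\G$ of histories with $\pi(\G)\ge1-e^{-cV}$ such that, with probability at least $1-e^{-cV}$, none of the $MR$ final replicas has its history in $\G$, and $\beta_f(\WA{\widehat F}-F)\ge cV$.}
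\item \emph{If $\ln M\ge\ln M_c\ge\varepsilon V$, then}
\begin{equation}\label{eq:exponent}
B(M)=e^{o(V)}\min_{0\le b\le1}e^{b\Theta(b)}M^{-b}.
\end{equation}
\end{enumerate}

Part (ii) applies to every way of weighting the replicas. Below $M_c$, no choice of weights can represent $\pi$, because the required histories are missing from the data. In this sense the free-energy weights are optimal.

Let $\ell_t$ be the maximizer in Eq.~\eqref{eq:theta} at $b=0$, with $\ell_t=\infty$ if the supremum is zero. The exchange rate between runs and replicas is
\begin{equation}
-\frac{\partial\ln M_c}{\partial\ln R}=\sum_t\frac1{\ell_t}
\end{equation}
wherever the derivative exists. The substitution $R\mapsto MR$ would make this equal to one. It is in fact of order $n$ whenever $\ln M_c$ is of order $V$. Indeed, Theorem~1(i) and Lemmas~1 and~2 below give $\E W^2\le(1+e^{Cv}/R)^n$, so one run with $n^2e^{Cv}$ replicas succeeds. For $v=\ln N$ this is polynomial in $N$, while a population with $\ln M_c\ge\varepsilon V$ needs $\exp(c\sqrt{N\ln N})$ runs.

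The minimizer in Eq.~\eqref{eq:exponent} is the local decay exponent. When $\ln M_c>0$, the function $b\Theta(b)$ is strictly convex. The minimizer therefore increases continuously from $0$ at $M=M_c$. It reaches $1$ when $\ln M$ equals the left derivative of $b\Theta(b)$ at $b=1$. This derivative is a sum of terms $[3\psi_t(\ell)-\ln R]/\ell$ and is at least $\frac32\Theta(1)\ge3\ln M_c$. On the exponential scale, the $1/M$ law thus starts no earlier than $M_c^3$.

The remainder of this section proves Theorem~2.

\subsection{Three estimates}

For a function $f$ on $\Gamma$, let $\|f\|$ be its largest change under a single spin flip. The following lemmas hold for large $n$ and are proved in App.~\ref{app:lemmas}. All error terms are uniform in the step indices.

\stmt{Lemma 1.} \emph{For any functions $f_t$ on $\Gamma$,}
\begin{equation}\label{eq:conc}
\ln\E_\pi\exp\sum_t\big[f_t(X_t)-\rho_t(f_t)\big]\le CN\sum_t\big(\|f_t\|^2+\delta\|f_t\|\big).
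\end{equation}
\emph{Moreover, $0\le\psi_t(\ell)\le Cv$, and $\sup_\ell|\psi_t(\ell)-\psi_s(\ell)|=o(v)$ if $|t-s|$ is bounded.}

\stmt{Lemma 2.} \emph{For all $s<t$, one has $\|\ln h_{s,t}\|\le C\delta$ and $|\rho_s(\ln h_{s,t})|\le Cv$. Moreover, $\|\ln h_{s,t}-u_{t-s}\|=o(\delta)$, where $u$ is formed at any step within a bounded distance of $s$.}

\medskip
Fix an integer $\ell_0\ge4$, which will be sent to infinity last. A \emph{window variable} at step $s$ is a linear combination $F$, with bounded coefficients, of the variables $\ln h_{k,t}(X_k)$ with $s\le k\le s+\ell_0$ and either $t\le s+\ell_0$ or $t=n$. This includes $\ln g_k=\ln h_{k,k+1}$. Its idealization $F^\circ$ is obtained by replacing $\ln h_{k,t}$ by $u_{t-k}$, or by $u_\infty$ if $t=n$, and replacing $X$ by the stationary chain at $\beta_s$. Put $[F,F']=\E\cov(F^\circ,F'^\circ\,|\,X_s)$.

\stmt{Lemma 3.} \emph{For every window variable and every state $\gamma$,}
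\begin{equation}\label{eq:crude}
\ln\E_\gamma e^F=\E_\gamma F+O(v).
\end{equation}
\emph{At each step $s\le n-\sqrt n$ there is a set of \emph{regular} states on which, uniformly,}
\begin{equation}\label{eq:gauss}
\ln\E_\gamma e^F=\E_\gamma F+\tfrac12[F,F]+o(v).
\end{equation}
\emph{Under $\pi$, a history visits an irregular state with probability at most $\exp(-N/n^{2/3})$.}

\medskip
The last bound is eventually smaller than $e^{-CV}$ for every $C$. States at steps $s>n-\sqrt n$ are counted as regular. Apply Eq.~\eqref{eq:gauss} to $F\pm\alpha F'$ with small $\alpha$ and use the exponential Markov inequality. For a regular start and the law reweighted by $e^F$, this gives
\begin{equation}\label{eq:centre}
\big|F'-\E_\gamma F'-[F,F']\big|\le\varepsilon v/2
\end{equation}
except with probability $e^{-cv}$, where $c$ depends on $\varepsilon$ and $\ell_0$.

\subsection{Segments}

Call $\T$ \emph{dense} if it contains $0$ and all multiples of $\ell_0$ below $n$. Its \emph{segments} are the intervals $[t_i,t_{i+1}]$. Put $S_\T=\sum_i\psi_{t_i}(t_{i+1}-t_i)$. Then
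\begin{equation}\label{eq:tiling}
\max_{\T\ \mathrm{dense}}\big[(1+b)S_\T-|\T|\ln R\big]=\Theta(b)+O(V/\ell_0)+o(V),
\end{equation}
with an implied constant independent of $\ell_0$. For the upper bound, spread the contribution of each segment evenly over its steps and use Lemma~1. For the lower bound, fill each block between consecutive multiples of $\ell_0$ with segments of a nearly optimal length and one remainder. This loses at most $Cv$ per block.

Consider a segment $[s,t]$ of length $\ell\le\ell_0$ with $X_s=\gamma$. Call it \emph{early} if $t\le n-\sqrt n$. Write
\[
w=w_{s,t},\qquad U=\ln h_{t,n}(X_t),\qquad G(p)=\ln\E_\gamma e^{w+pU},\qquad D=U+G(0)-G(1).
\]
Here $G(0)=\ln h_{s,t}(\gamma)$ and $G(1)=\ln h_{s,n}(\gamma)$. For dense $\T$ the sum over segments telescopes,
\begin{equation}\label{eq:telescope}
A_\T=\ln h_{0,n}(X_0)+\sum_iD_i .
\end{equation}
Let $Q_b$ be the annealing law on the segment reweighted by $e^{w+(1+b)U-G(1+b)}$. Then $Q_0$ is the conditional law of the segment under $\pi$. For bounded $\alpha$,
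\[
\ln Q_b(e^{\alpha D})=G(1+b+\alpha)-G(1+b)+\alpha[G(0)-G(1)].
\]
The means $\E_\gamma w$ and $\E_\gamma U$ cancel on the right, so this is always $O(v)$ by Eq.~\eqref{eq:crude}. For an early segment with a regular start, Eqs.~\eqref{eq:psivar} and \eqref{eq:gauss} show that $G$ is, up to $o(v)$, a quadratic with leading coefficient $\psi_s(\ell)$. Hence
\begin{equation}\label{eq:D}
\ln Q_b(e^{\alpha D})=\alpha(1+2b+\alpha)\,\psi_s(\ell)+o(v).
\end{equation}
Only $O(\sqrt n)$ segments are not early, so their $O(v)$ terms add up to $o(V)$.

\subsection{Moments of the weight}

\stmt{Proposition 1.} \emph{Uniformly in $0\le b\le1$, one has $\ln\E^*W^b\le b\Theta(b)+o(V)$.}

\prf By Jensen's inequality and Theorem~1(i),
\[
\E^*W^b\le\sum_\T R^{-b|\T|}\,\E_\pi e^{bA_\T}.
\]
There are $2^n=e^{o(V)}$ terms. Fix $\T$, let $\T'$ be the smallest dense set containing it, and let the $D_i$ belong to $\T'$. By Eq.~\eqref{eq:telescope}, the difference $E=A_\T-\sum_iD_i$ consists of $O(n/\ell_0)$ terms $\pm\ln h_{s,t}(X_s)$, at most three for each $s$. With $p=\sqrt{\ell_0}$, Lemmas~1 and~2 give
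\[
p^{-1}\ln\E_\pi e^{pbE}\le CpV/\ell_0=CV/\sqrt{\ell_0},
\]
where $C$ does not depend on $\ell_0$. For $0\le\alpha\le2$ we also have
\[
\ln\E_\pi e^{\alpha\sum_iD_i}\le\alpha(1+\alpha)S_{\T'}+o(V).
\]
On regular histories this follows from Eq.~\eqref{eq:D} by conditioning on one segment after another. Irregular histories are negligible by the Cauchy--Schwarz inequality, because the moment of order $2\alpha$ is $e^{O(V)}$.

Combine the two bounds by H\"older's inequality with $\alpha=bp/(p-1)$. Since $S_{\T'}\le CV$ and $(|\T'|-|\T|)\ln R\le CV/\ell_0$, the logarithm of the term belonging to $\T$ is at most
\[
b\big[(1+b)S_{\T'}-|\T'|\ln R\big]+CV/\sqrt{\ell_0}+o(V).
\]
Now use Eq.~\eqref{eq:tiling} and let $\ell_0\to\infty$. \eop

\subsection{Histories that force a large weight}

\stmt{Proposition 2.} \emph{Let $\T$ be dense, $0\le b\le1$ and $\varepsilon>0$. Put $z=(1+2b)S_\T-|\T|\ln R$. There is a set $\G$ of histories such that}
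\begin{equation}\label{eq:prop2}
\E^*_x[1/W]\le e^{-z+6\varepsilon V}\quad(x\in\G),\qquad \pi(\G)\ge e^{-b^2S_\T-o(V)} .
\end{equation}
\emph{If $b=0$, then $\pi(\G)\ge1-e^{-cV}$, with $c>0$ depending on $\varepsilon$ and $\ell_0$.}

\prf Constants in this proof may depend on $\varepsilon$ and $\ell_0$. Let $Q$ be the law that draws $X_0$ as under $\pi$ and then each segment from $Q_b$. For $b=0$ it equals $\pi$. In general $dQ/d\pi=\prod_ie^{bD_i}/Q_0(e^{bD_i})$, which has second moment $e^{O(V)}$ under $\pi$. Irregular histories therefore have $Q$-probability at most $e^{-V}$.

\textit{Good segments.} Call an early segment \emph{good} if the history leads on it with margin $\varepsilon v$, and
\begin{equation}\label{eq:good}
D\ge(1+2b)\psi_s(\ell)-\varepsilon v,\qquad G(0)-w\le v^{3/2}.
\end{equation}
We claim that, given the past, an early segment has only regular states and yet fails to be good with probability at most $e^{-cv}$. For the first inequality this follows from Eq.~\eqref{eq:D} with small negative $\alpha$. For the second it follows from $Q_b(e^{G(0)-w})=e^{O(v)}$, a consequence of Eq.~\eqref{eq:crude}.

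To check the lead, let $s\le j<k<t$, condition on the history up to a regular $X_j$, and put $F'=\ln h_{k,t}(X_k)$. The rival is reweighted by $e^{w_{j,t}}$, and the history itself by $e^{w_{j,t}+(1+b)U}$. By Eq.~\eqref{eq:centre}, applied at step $j$, the variable $F'$ concentrates under both laws. Its center for the history exceeds that for the rival by
\begin{equation}\label{eq:positive}
(1+b)[U,F']=(1+b)\,\rho_j\big(u_{t-k}\,(1-K^{2(k-j)})K^{t-k}\,u_\infty\big)\ge0 .
\end{equation}
The sign follows from \ref{a}: the expression is a quadratic form in $H-\rho_j(H)$, given by a function of $K$ that is non-negative on $[0,1)$. A union bound over the boundedly many pairs $(j,k)$ proves the claim.

\textit{The weight gained on a segment.} The pinned replica alone ensures $a_s/a_t\le R^\ell e^{-w}$. On a good segment, Theorem~1(ii) with $\kappa=\varepsilon v$ and $\zeta=v^2$ improves this to
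\[
\E^*_x[a_s/a_t\mid\text{generations before }s]\le R(4v^2e^{2\varepsilon v})^\ell e^{-G(0)}+\ell^2e^{-v^2/4}R^\ell e^{-w}\le Re^{3\varepsilon\ell v-G(0)} .
\]
For the $i$th segment put $z_i=(1+2b)\psi_s(\ell)-\ln R$, so that $z=\sum_iz_i$. Define
\[
\Xi_i=\begin{cases}z_i-4\varepsilon\ell v&\text{if the segment is good},\\ w+U-G(1)-\ell\ln R&\text{otherwise}.\end{cases}
\]
In both cases the conditional mean of $a_s/a_t$ is at most $e^{-\Xi_i}h_{t,n}(x_t)/h_{s,n}(x_s)$. Multiplying over the segments gives
\begin{equation}\label{eq:inverse}
\E^*_x[1/W]\le e^{-\sum_i\Xi_i}/h_{0,n}(x_0).
\end{equation}

\textit{Summing over the segments.} Equation~\eqref{eq:crude} gives $Q_b(e^{G(1)-w-U})=e^{O(v)}$. Let $0<\eta\le1/2$ be a sufficiently small constant. For an early segment, the Cauchy--Schwarz and Jensen inequalities yield
\[
Q_b\big(e^{\eta(z_i-\Xi_i)}\,\mathbf 1\{\text{all states regular}\}\big)\le e^{4\eta\varepsilon\ell v}+e^{-cv/2+C\eta v}\le2e^{4\eta\varepsilon\ell v}.
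\]
For the other segments the left side is at most $e^{C\eta v}$. Thus the $Q$-probability that a history is regular and has $\sum_i\Xi_i<z-5\varepsilon V$ is at most $2^ne^{-\eta\varepsilon V+o(V)}$.

The marginal of $X_0$ is $\rho_0h_{0,n}$, so $h_{0,n}(X_0)<e^{-\varepsilon V}$ has probability at most $e^{-\varepsilon V}$. Let $\G$ consist of the regular histories outside these two exceptional events. Then $Q(\G)\ge1-e^{-cV}$, and Eq.~\eqref{eq:inverse} gives the first bound in Eq.~\eqref{eq:prop2}. This also settles the case $b=0$.

\textit{The cost of the reweighting.} The relative entropy of $Q_b$ with respect to $Q_0$ is $bQ_b(D)-\ln Q_0(e^{bD})$. Use $Q_b(D)\le\alpha^{-1}\ln Q_b(e^{\alpha D})$ for $\alpha>0$. The entropy is then always $O(v)$. For an early segment with a regular start, Eq.~\eqref{eq:D} with $\alpha\downarrow0$ bounds it by $b^2\psi_s(\ell)+o(v)$. The relative entropy $I$ of $Q$ with respect to $\pi$ is therefore at most $b^2S_\T+o(V)$. The standard inequality $\ln\pi(\G)\ge-(I+\ln2)/Q(\G)$ completes the proof. \eop

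\subsection{Proof of Theorem 2}

(i) Since $\min(1,y)\le y^b$, Proposition~1 gives
\begin{equation}\label{eq:upper}
\ln e_M\le\min_{0\le b\le1}b\,[\Theta(b)-\ln M]+o(V).
\end{equation}
We have $\Theta(b)\le\Theta(0)+CbV$, so a small fixed $b$ makes the right side at most $-cV$. Also $M\ge e^{\varepsilon V}$ and $|\ln W_{\min}|\le CN=e^{o(V)}$. Equations~\eqref{eq:bias} and \eqref{eq:obs} give the claim.

(ii) Use Eq.~\eqref{eq:tiling} with large $\ell_0$, and Proposition~2 with $b=0$ and a sufficiently small tolerance. This gives a set $\G$ with $\pi(\G)\ge1-e^{-cV}$ on which $\E^*_x[1/W]\le e^{\varepsilon V/2}/M_c$. Apply Eq.~\eqref{eq:spine} to $f=\mathbf 1_\G/W$. The expected number of final replicas with history in $\G$, over all runs, is at most
\[
MR\,e^{\varepsilon V/2}/M_c\le e^{-\varepsilon V/3}.
\]
If there is no such replica, $\overline W$ equals the contribution of the histories outside $\G$. By Eq.~\eqref{eq:spine}, that contribution has mean $1-\pi(\G)\le e^{-cV}$. Markov's inequality gives the claim after decreasing $c$.

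(iii) We show that Eq.~\eqref{eq:upper} is an equality. For dense $\T$ let
\[
\Lambda_\T(b)=b\big[(1+b)S_\T-|\T|\ln R\big]=bz_\T-b^2S_\T,\qquad z_\T=\Lambda_\T'(b).
\]
Choose $b\in[0,1]$ to minimize the convex function $\max_\T\Lambda_\T(b)-b\ln M$. If $b=0$, optimality gives a maximizing $\T$ with $z_\T\ge\ln M$. If $b=1$, it gives one with $z_\T\le\ln M$.

If $0<b<1$, there are maximizers of both kinds. Since $\Lambda_\T$ is a sum over blocks, we can pass from one to the other block by block while remaining optimal. Each change moves $z_\T$ by $O(\ell_0v)$, so some maximizer has $z_\T=\ln M+o(V)$.

In all three cases $\min(0,z_\T-\ln M)=b(z_\T-\ln M)+o(V)$. Take $\G$ from Proposition~2 with tolerance $\varepsilon'$. For $x\in\G$, the pinned run has $W\ge e^{z_\T-6\varepsilon'V}/2$ with probability at least $1/2$. Hence
\[
\ln e_M\ge-b^2S_\T+\min(0,z_\T-\ln M)-6\varepsilon'V-o(V)=\Lambda_\T(b)-b\ln M-6\varepsilon'V-o(V).
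\]
Use Eq.~\eqref{eq:tiling}, and let $\varepsilon'\to0$ and $\ell_0\to\infty$. This proves equality in Eq.~\eqref{eq:upper}.

Finally, $b\Theta(b)+(1-b)\ln M\ge\ln M_c\ge\varepsilon V$ for all $b$, so $Me_M\to\infty$. Equation~\eqref{eq:bias} then gives $B(M)=e^{o(V)}e_M$. \eop

\section{Conclusions}\label{sec:concl}

Far from equilibrium, the runs that carry the weight are those in which one lineage repeatedly outlasts its own offspring. This picture gives three results. (i) For any target distributions whose equilibrium histories lead, the number of runs needed is $e^{\Psi_R}$, up to explicit errors. This covers mean-field ferromagnets on both sides of their transitions. (ii) For Ising systems with healing dynamics, the threshold is Eq.~\eqref{eq:headline}, and no other weighting of the replicas reproduces the equilibrium histories with fewer runs. (iii) In the same systems the bias exponent takes every value between $0$ and $1$. It is fixed by $M$, $R$ and the energy autocorrelations, which can be measured in an ordinary equilibrium simulation.

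The last point gives a mechanism for the equilibration-dependent exponents of Ref.~\cite{ebert}. It is not a quantitative prediction for those data, which were taken at small $M$ near a critical point or at low temperature, outside assumption~\ref{c}. Theorem~1 still applies there, but we have not verified the lead condition for short-range systems in those regimes. We have also treated only multinomial resampling, and below the threshold we have shown only that the free-energy error is at least of order $V$. Its exact coefficient remains open.

\appendix

\section{Bias inequalities}\label{app:bias}

Let $\phi(y)=\min(|y|,y^2)$, so that $e_M=M\E\phi(W/M)$. Put $\xi=(W-1)/M$. We have $|W-1|\le\max(W,1)$ always, and $|W-1|\ge W/2$ for $W\ge2$. Therefore
\begin{equation}\label{eq:xi}
\tfrac14(e_M-2/M)\le M\E\phi(\xi)\le e_M+1/M .
\end{equation}

\textit{Upper bounds.} Let $\chi(y)=y^2$ for $|y|\le1$ and $\chi(y)=2|y|-1$ otherwise. Then $\phi\le\chi$ and $\chi(y+y')\le\chi(y)+\chi'(y)y'+4\phi(y')$. For independent centered variables it follows that $\E\phi(\sum_m\xi_m)\le4\sum_m\E\phi(\xi_m)$.

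We have $B=\E[\overline W-1-\ln\overline W]$, and $y-1-\ln y\le C(1+|\ln W_{\min}|)\phi(y-1)$ for $y\ge W_{\min}$. This gives the upper bound in Eq.~\eqref{eq:bias}.

For Eq.~\eqref{eq:obs}, let $d=\WA{\widehat{\mathcal O}}-\rho_n(\mathcal O)$. Then $|d|\le|d\overline W|+2|\overline W-1|$, and $d\overline W$ is a sum of independent centered terms bounded by $2W^{(m)}/M$. Apply the same inequality together with $\E|Y|\le\E\phi(Y)+\sqrt{\E\phi(Y)}$.

\textit{Lower bounds.} One has
\[
B=\int_0^\infty\big(\E e^{-r\overline W}-e^{-r}\big)\frac{dr}{r}=\int_0^\infty e^{-r}\big[(\E e^{-r\xi})^M-1\big]\frac{dr}{r}.
\]
Since $e^{-y}-1+y\ge\phi(y)/3$, the bracket is at least $M\E\phi(r\xi)/3$. Integrating over $1\le r\le2$ and using Eq.~\eqref{eq:xi} gives the lower bound in Eq.~\eqref{eq:bias}.

For the converse stated after Eq.~\eqref{eq:obs}, some weight exceeds $M/\eta$ with probability at most $\eta$. The smaller weights contribute $\Prob^*(W\le M/\eta)$ to the mean of $\overline W$, and Markov's inequality applies.

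\section{Proofs of Lemmas 1--3}\label{app:lemmas}

Over a fixed number of steps, \ref{b} shows that the mean damage under consecutive kernels of the schedule differs by $O(\delta)$ from that at fixed $\beta$. Bounds on the mean damage multiply over successive intervals, by the triangle inequality for the Hamming distance. For large $n$, property \ref{c} therefore also holds along the schedule, in either direction.

\medskip\noindent\textit{Proof of Lemma 1:} Realize $\pi$ as the heating chain, preceded by arbitrarily many steps with $K_n$, so that the influence of the initial state vanishes. Reveal the noise variables one at a time. A variable used to produce $X_t$ affects a bounded number of its spins. It therefore changes the conditional mean of $\sum_sf_s(X_s)$ by at most $C\sum_{s\le t}e^{-c(t-s)}\|f_s\|$. The Azuma--Hoeffding bound~\cite{mcdiarmid} and Young's convolution inequality bound the centered logarithmic moment by $CN\sum_t\|f_t\|^2$.

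To compare the means, couple $X_t$ to the stationary chain at $\beta_t$ using the same noise. The mismatch of temperatures $j$ steps earlier creates on average at most $CN(j+1)\delta$ disagreements, and these heal exponentially in $j$. Thus $|\E_\pi f_t(X_t)-\rho_t(f_t)|\le CN\delta\|f_t\|$, which proves Eq.~\eqref{eq:conc}.

The same two arguments, applied to stationary chains, give
\begin{equation}\label{eq:static}
\ln\rho_t\big(e^{f-\rho_t(f)}\big)\le CN\|f\|^2,\qquad \var_{\rho_t}f\le CN\|f\|^2,\qquad|\rho_t(f)-\rho_s(f)|\le CN\delta|t-s|\,\|f\| .
\end{equation}
By \ref{c}, $\|K^jH\|\le Ce^{-cj}$. Together with \ref{a}, this yields $0\le C_t(j)\le CNe^{-cj}$ and $0\le\psi_t(\ell)\le Cv$.

By reversibility, $C_t(j)-C_t(j+2)$ is the $\rho_t$-average of $\cov_\gamma(H(X_1),K^jH(X_1))$, where $X_1$ is one step of $K$ from $\gamma$. For fixed $j$ this covariance is a sum of $O(N)$ bounded local functions of $\gamma$. By \ref{b} and Eq.~\eqref{eq:static}, its average changes by $O(N\delta)$ when $t$ changes by a bounded amount. Summing over $j$ with the exponential bound on $C_t(j)$ proves the last claim. \eop

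\noindent\textit{Proof of Lemma 2:} By \ref{c}, there is $C_1$ with $\|u_\ell\|\le C_1\delta$, and $\|u_\ell-u_m\|\le Ce^{-cm}\delta$ for $\ell\ge m$. Fix $m$ and suppose that $\|\ln h_{s+m,t}\|\le4C_1\delta$. Write $h_{s,t}(\gamma)=\E_\gamma e^F$ with
\[
F=w_{s,s+m}+\ln h_{s+m,t}(X_{s+m}),
\]
regarded as a function of $\gamma$ and the noise. If $s+m\ge t$, take $F=w_{s,t}$ instead; no supposition is then needed.

Flip one spin of $\gamma$ and denote the resulting changes by $\partial$. By locality, $\partial F=O_m(\delta)$. Writing $\widetilde\E$ for the law of the noise reweighted by $e^F$, we get
\[
\partial\ln h_{s,t}=\ln\widetilde\E e^{\partial F}=\widetilde\E\,\partial F+O_m(\delta^2).
\]
Both $\partial w_{s,s+m}$ and the damage at step $s+m$ depend on only $O_m(1)$ noise variables. Altering these variables changes $F$ by $O_m(\delta)$. Their joint law under $\widetilde\E$ thus has density $1+O_m(\delta)$ relative to the original law.

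Using \ref{b} to freeze the temperature, the first term of $F$ contributes $\partial u_{\min(m,t-s)}+O_m(\delta^2)$. The second contributes at most $4C_1\delta$ times the mean damage. Hence
\begin{equation}\label{eq:lip}
\|\ln h_{s,t}-u_{\min(m,t-s)}\|\le4C_1\delta\,Ce^{-cm}+O_m(\delta^2).
\end{equation}
First choose $m$ with $Ce^{-cm}\le1/2$. For small $\delta$, backward induction in $s$ gives $\|\ln h_{s,t}\|\le4C_1\delta$ for all $s<t$. Equation~\eqref{eq:lip} then holds for every fixed $m$, and $m\to\infty$ proves the approximation. Finally, $\rho_s(h_{s,t})=1$, Jensen's inequality and Eq.~\eqref{eq:static} give $-Cv\le\rho_s(\ln h_{s,t})\le0$. \eop

\noindent\textit{Proof of Lemma 3:} Constants may depend on $\ell_0$. Put $L(F)=\ln\E_\gamma e^{F-\E_\gamma F}\ge0$. Any sum over the window of functions with norm $O(\delta)$ depends on $O(N)$ noise variables, each with influence $O(\delta)$. The bounded-differences inequality~\cite{mcdiarmid} gives $L(F)\le Cv$. By Lemma~2, this proves Eq.~\eqref{eq:crude}.

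Now let $s\le n-\sqrt n$ and fix $m$. Form $F_m$ by replacing each $\ln h_{k,t}$ by $u_{t-k}$, or by $u_m$ if $t=n$. By Lemma~2, each replacement has error at most $\eta\delta$ in norm, where $\eta=Ce^{-cm}+o(1)$. Since $L$ is convex,
\[
L(F)\le(1-\eta)L(F_m)+\eta L\big(F_m+(F-F_m)/\eta\big)\le L(F_m)+C\eta v .
\]
The same holds with $F$ and $F_m$ exchanged.

We use the following cumulant bound~\cite[Chap.~9]{feray}. If $N$ variables are bounded by $A$ and have a dependency graph of maximal degree $d$, then the $r$th cumulant of their sum is at most $2^{r-1}r^{r-2}N(d+1)^{r-1}A^r$ in absolute value. Up to a constant, $F_m$ is such a sum, with $A=O_m(\delta)$ and $d=O_m(1)$. Summing the cumulant series gives
\[
L(F_m)=\tfrac12\var_\gamma F_m+O_m(N\delta^3).
\]
By \ref{b}, freezing the kernels at $\beta_s$ costs another $O_m(N\delta^3)=o(v)$.

The frozen variance is a linear combination of the finitely many functions $\gamma\mapsto\cov_\gamma(u(X_k),u'(X_{k'}))$, with $u,u'\in\{u_1,\ldots,u_{\ell_0},u_m\}$ and $k,k'$ in the window. Call $\gamma$ regular if each of them lies within $vn^{-1/4}$ of its $\rho_s$-average. They are sums of local terms and have norm $O_m(\delta^2)$. By Eq.~\eqref{eq:conc}, $X_s$ is irregular with $\pi$-probability at most $C\exp(-c_mN/\sqrt n)$.

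By Eq.~\eqref{eq:static}, the averaged variance differs from $[F,F]$ by $O(e^{-cm}v)$. Let $m\to\infty$ sufficiently slowly and take a union bound over $s$. This proves Eq.~\eqref{eq:gauss} and the bound on irregular histories. \eop

\begin{thebibliography}{99}
\bibitem{hukushima} K. Hukushima and Y. Iba, AIP Conf. Proc. \textbf{690}, 200 (2003).
\bibitem{machta} J. Machta, Phys. Rev. E \textbf{82}, 026704 (2010).
\bibitem{ddj} P. Del Moral, A. Doucet, and A. Jasra, J. R. Stat. Soc. B \textbf{68}, 411 (2006).
\bibitem{wang} W. Wang, J. Machta, and H. G. Katzgraber, Phys. Rev. E \textbf{92}, 063307 (2015).
\bibitem{ebert} P. L. Ebert, D. Gessert, and M. Weigel, \emph{Weighted averages in population annealing: analysis and general framework}, arXiv:2207.05535 (2022).
\bibitem{delmoral} P. Del Moral, \emph{Feynman-Kac Formulae} (Springer, New York, 2004).
\bibitem{jarzynski} C. Jarzynski, Phys. Rev. E \textbf{73}, 046105 (2006).
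\bibitem{chatterjee} S. Chatterjee and P. Diaconis, Ann. Appl. Probab. \textbf{28}, 1099 (2018).
\bibitem{gore} J. Gore, F. Ritort, and C. Bustamante, Proc. Natl. Acad. Sci. USA \textbf{100}, 12564 (2003).
\bibitem{benarous} G. Ben Arous, L. V. Bogachev, and S. A. Molchanov, Probab. Theory Relat. Fields \textbf{132}, 579 (2005).
\bibitem{berard} J. B\'erard, P. Del Moral, and A. Doucet, Electron. J. Probab. \textbf{19}, no.~94 (2014).
\bibitem{cerou} F. C\'erou, P. Del Moral, and A. Guyader, Ann. Inst. H. Poincar\'e Probab. Stat. \textbf{47}, 629 (2011).
\bibitem{alv} C. Andrieu, A. Lee, and M. Vihola, Bernoulli \textbf{24}, 842 (2018).
\bibitem{marion} J. Marion, J. Mathews, and S. C. Schmidler, arXiv:1803.09365 (2018).
\bibitem{golowich} N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy, arXiv:2603.07887 (2026).
\bibitem{lefay} Y. Le Fay, N. Chopin, and M. Vihola, arXiv:2604.03352 (2026).
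\bibitem{lyons} R. Lyons, R. Pemantle, and Y. Peres, Ann. Probab. \textbf{23}, 1125 (1995).
\bibitem{adh} C. Andrieu, A. Doucet, and R. Holenstein, J. R. Stat. Soc. B \textbf{72}, 269 (2010).
\bibitem{derrida} B. Derrida and Z. Shi, J. Stat. Phys. \textbf{163}, 1285 (2016).
\bibitem{martinelli} F. Martinelli and E. Olivieri, Commun. Math. Phys. \textbf{161}, 447 (1994).
\bibitem{vandenberg} J. van den Berg and J. E. Steif, Ann. Probab. \textbf{27}, 1501 (1999).
\bibitem{sivak} D. A. Sivak and G. E. Crooks, Phys. Rev. Lett. \textbf{108}, 190602 (2012).
\bibitem{fkg} C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, Commun. Math. Phys. \textbf{22}, 89 (1971).
\bibitem{karlin} S. Karlin and J. McGregor, Pacific J. Math. \textbf{9}, 1109 (1959).
\bibitem{mcdiarmid} C. McDiarmid, in \emph{Surveys in Combinatorics} (Cambridge University Press, Cambridge, 1989), p.~148.
\bibitem{feray} V. F\'eray, P.-L. M\'eliot, and A. Nikeghbali, \emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations} (Springer, Cham, 2016).
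\end{thebibliography}

\end{document}
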